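\documentclass[11pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{assump}{Assumption}
\newcommand{\T}{\mathsf{T}}

\begin{document}
\title{A Short Convergence Proof of the Distributed Linearized ADMM for Network Cost Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this work, we revisit the distributed linearized alternating direction method of multipliers (DLADMM), which minimizes a sum of node costs and link costs over a network. Cao and Liu proved that it converges for smooth convex costs, and that it does so at an explicit linear rate for strongly convex costs. We derive both results from one identity, obtained by expanding three squares. The identity compares an iteration of the DLADMM with a plain gradient step, and its remainder contains the dual error itself. The separate estimate of the dual error, which occupies much of the original rate proof, is therefore not needed. The argument works for a wider range of parameters and gives a strictly better rate constant in closed form. An example shows that the original rate constant requires a hypothesis left implicit in its proof, namely that no node is isolated.
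\end{abstract}

\section{Introduction}

Many tasks in networked estimation and control ask a group of agents to minimize a common objective while talking only to their neighbors. The alternating direction method of multipliers (ADMM) is a standard tool for such tasks \cite{boyd}, and its iterations become cheap when the costs are replaced by their linearizations. For consensus problems, linear convergence is proved by Shi \emph{et al.} for the exact method \cite{shi} and by Ling \emph{et al.} for the linearized method \cite{ling}. Cao and Liu \cite{cao} treat networks in which the links carry costs as well as the nodes. They propose the distributed linearized ADMM (DLADMM) and prove two main theorems, one on convergence and one on an explicit linear rate.

In the literature, the DLADMM is also covered by more general schemes, such as the majorized ADMM of Li, Sun and Toh \cite{li} and the function-linearized proximal ADMM in the book of Ryu and Yin \cite{ryu}. Banert \emph{et al.} study a version with one linearized block \cite{banert}. The closest general result that we know of is due to Zhang, Wu and Zhang \cite[Theorem 3.1]{zhang}. It gives convergence when the proximal weight is at least half the Lipschitz constant of the gradients. Under a local error bound, it also gives a linear rate for a Lyapunov function involving two consecutive iterates. It does not provide the one-step contraction with the constant of \cite{cao}.

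The rate proofs in \cite{cao,zhang}, like that of Deng and Yin \cite{deng}, have two stages. The first shows that a Lyapunov function decreases by an amount measured by the \emph{increments} of the iterates. The second returns to the optimality conditions to bound the \emph{errors}, in particular the dual error, with the help of those increments. In \cite{cao}, the rate proof needs two auxiliary parameters, an implicit equation for one of them, and the norm of the constraint matrix.

In this paper, we remove the second stage. We measure the new primal iterate against a gradient step from the old one, instead of against the old one itself. One block of this difference is exactly the dual error, up to a constant factor. The idea of squaring error recursions while keeping a gradient step intact is borrowed from analyses of other algorithms, namely those of Alghunaim and Sayed \cite{alghunaim} and Mishchenko \emph{et al.} \cite{proxskip}. What we add is the following.

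\begin{itemize}
\item We write the descent of the DLADMM as an exact identity that uses no property of the costs or of the constraint matrix (Proposition \ref{prop}).
\item We deduce convergence from it by summation (Theorem \ref{thm1}), and a linear rate by one application of the Cauchy--Schwarz inequality (Theorem \ref{thm2}). The only other ingredient is a textbook inequality for gradients, which we also prove.
\item We check that these statements contain both main theorems of \cite{cao}, including the rate constant (Corollary \ref{cor}).
\end{itemize}

Section II recalls the problem, the algorithm and the theorems of \cite{cao}. Section III contains the analysis. Section IV gives the example with an isolated node, and Section V concludes.

\section{Problem Statement and Algorithm Review}

This section fixes the setting, which is that of \cite{cao}, and states what is to be proved. Throughout, $\|\cdot\|$ is the Euclidean norm and $(a,b)$ is the column vector obtained by stacking $a$ and $b$.

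\subsection{The Statement of the Problem}

Take a simple undirected graph on $n$ nodes, not necessarily connected. Let $\Omega_i$ be the set of neighbors of node $i$, and let $K=\max_i|\Omega_i|\geq1$. The network cost minimization problem in the variables $x_1,\dots,x_n\in\mathbb{R}^p$ is
\begin{align}\label{ncm}
\text{Minimize}~~\sum_{i=1}^nf_i(x_i)+\sum_{i=1}^n\sum_{j\in\Omega_i}g_{ij}(x_i,x_j),
\end{align}
and we suppose that it has a solution. The differentiable functions $f_i$ and $g_{ij}$ are called the \emph{local costs}. Each result below uses some of the following assumptions.

\begin{assump}
Every local cost is convex.
\end{assump}

\begin{assump}
Every local cost $\phi$ satisfies $\|\nabla\phi(a)-\nabla\phi(a')\|\leq L\|a-a'\|$ for all $a,a'$, where $L>0$.
\end{assump}

\begin{assump}
Every local cost $\phi$ satisfies $(\nabla\phi(a)-\nabla\phi(a'))^\T(a-a')\geq\tau\|a-a'\|^2$ for all $a,a'$, where $\tau>0$. Moreover, no node is isolated.
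\end{assump}

Assumption 3 implies Assumption 1, and Assumptions 2 and 3 together imply $\tau\leq L$.

\begin{rem}
Three of these conventions are tacit in \cite{cao}. The convergence proof there starts by fixing a solution. It also needs $K\geq1$ in order to get $c>L/2$ from its hypothesis on the parameter $c$. Finally, the proof of strong convexity in \cite[Appendix D]{cao} uses $|\Omega_i|\geq1$ for all $i$. Section IV shows that the rate stated in \cite{cao} can fail without this last condition.
\end{rem}

\subsection{The Distributed Linearized ADMM (DLADMM)}

Node $i$ keeps a copy $y_i$ of $x_i$ and a copy $z_{ij}$ of $x_j$ for each $j\in\Omega_i$. Stack the $x_i$ into $x$ and all the copies into $w$. Let $B$ be the matrix for which $w=Bx$ means $y_i=x_i$ and $z_{ij}=x_j$. Then \eqref{ncm} asks to minimize $f(x)+g(w)$ subject to $Bx=w$, where
\begin{align*}
f(x)=\sum_{i=1}^nf_i(x_i),\qquad g(w)=\sum_{i=1}^n\sum_{j\in\Omega_i}g_{ij}(y_i,z_{ij}).
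\end{align*}
Under Assumption 1, the primal/dual optimal points $u^*=(x^*,w^*,\alpha^*)$ are the solutions of
\begin{align}\label{kkt}
\nabla f(x^*)+B^\T\alpha^*=0,\qquad\nabla g(w^*)-\alpha^*=0,\qquad Bx^*=w^*.
\end{align}
They are the points $(x^*,Bx^*,\nabla g(Bx^*))$ with $x^*$ solving \eqref{ncm}. Under Assumption 3, the objective in \eqref{ncm} is strongly convex, so there is exactly one such point.

Given $\rho,c>0$, the DLADMM generates $u^k=(x^k,w^k,\alpha^k)$ by
\begin{align}
&\nabla f(x^k)+c(x^{k+1}-x^k)+B^\T\left[\alpha^k+\rho(Bx^{k+1}-w^k)\right]=0,\label{xup}\\
&\nabla g(w^k)+c(w^{k+1}-w^k)-\left[\alpha^k+\rho(Bx^{k+1}-w^{k+1})\right]=0,\label{wup}\\
&\alpha^{k+1}=\alpha^k+\rho(Bx^{k+1}-w^{k+1}).\label{aup}
\end{align}
These equations can be solved node by node in closed form. The algorithm in \cite{cao} starts from $u^0=0$; we allow any $u^0$. Errors are measured in the same norm as there:
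\begin{align*}
\|u\|_\Lambda^2=\frac c2\|x\|^2+\frac{c+\rho}2\|w\|^2+\frac1{2\rho}\|\alpha\|^2.
\end{align*}

\subsection{The Theorems of Cao and Liu}

Let $M=L\sqrt{K^2+K}$, and let $\Gamma$ be the spectral norm of $B$. Theorems 1 and 2 of \cite{cao} are the following two statements.

\medskip
\noindent\textbf{(CL1)} If Assumptions 1 and 2 hold and $c>\frac M2+\rho$, then $u^k$ converges to a primal/dual optimal point.

\medskip
\noindent\textbf{(CL2)} Let Assumptions 2 and 3 hold, let $c>\max\{\frac{L^2}{2\tau},\rho+\frac{M^2}{2\tau}\}$, and fix $\mu>1$. Let $\beta\in(\frac{M^2}{c-\rho},2\tau)$ solve
\begin{align}\label{beta}
\frac{\tau-\frac\beta2}{\frac{c+\rho}2+\frac{3\rho\mu}{\mu-1}+\frac{2M^2\mu}\rho}
=\frac{\frac{c-\rho}2-\frac{M^2}{2\beta}}{\frac{3c^2\mu}{\rho(\mu-1)}+\frac{2M^2\mu}\rho},
\end{align}
and let $\theta$ be the common value of the two sides. Then $\|u^{k+1}-u^*\|_\Lambda^2\leq\frac1{1+\delta}\|u^k-u^*\|_\Lambda^2$ for all $k\geq0$, where
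\begin{align}\label{delta}
\delta=\min\left\{\frac{\tau-\frac{L^2}{2c}}{\frac c2+\frac{3\rho\mu\Gamma^2}{\mu-1}},\ \theta,\ \frac14\right\}.
\end{align}

\medskip
There is exactly one such $\beta$: across the given interval, the left side of \eqref{beta} decreases to zero and the right side increases from zero.

\section{Convergence Analysis}

We first record what the assumptions say about the stacked cost. We then state the identity, and draw from it convergence (Theorem \ref{thm1}) and the linear rate (Theorem \ref{thm2}).

\subsection{Preliminaries}

The two primal blocks are handled together. Put $v=(x,w)$ and $h(v)=f(x)+g(w)$.

\begin{lem}\label{lem}
Let Assumptions 1 and 2 hold. For any $v,v'$, the vector $e=\nabla h(v)-\nabla h(v')$ satisfies $\|e\|^2\leq KL\,e^\T(v-v')$. Under Assumption 3, it also satisfies $e^\T(v-v')\geq\tau\|v-v'\|^2$.
\end{lem}
\begin{proof}
See Appendix A.
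\end{proof}

\subsection{Convergence}

Fix any solution $u^*$ of \eqref{kkt}. A tilde denotes the error with respect to it, so that $\tilde v^k=v^k-v^*$, $\tilde\alpha^k=\alpha^k-\alpha^*$, and so on. Define
\begin{align*}
E_k=2\|\tilde u^k\|_\Lambda^2=c\|\tilde v^k\|^2+\rho\|\tilde w^k\|^2+\frac1\rho\|\tilde\alpha^k\|^2
\end{align*}
and
\begin{align*}
e^k=\nabla h(v^k)-\nabla h(v^*),\qquad q^k=\tilde v^k-\frac1ce^k,\qquad d^k=\tilde v^{k+1}-q^k,\qquad r^k=Bx^{k+1}-w^k.
\end{align*}
Thus $q^k$ is the difference between the gradient steps for $h$ taken from $v^k$ and from $v^*$, and $d^k$ is the correction that the DLADMM adds to it. Since $cd^k=e^k+c(v^{k+1}-v^k)$, subtracting \eqref{kkt} from \eqref{xup} and \eqref{wup} and using \eqref{aup} gives
\begin{align}\label{key}
cd^k=\left(-B^\T(\tilde\alpha^k+\rho r^k),\ \tilde\alpha^{k+1}\right),\qquad\text{and hence}\qquad\|\tilde\alpha^{k+1}\|\leq c\|d^k\|.
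\end{align}

\begin{prop}\label{prop}
For every $k\geq0$,
\begin{align}\label{identity}
E_k-E_{k+1}=c\left(\|\tilde v^k\|^2-\|q^k\|^2\right)+c\|d^k\|^2+\rho\|r^k\|^2.
\end{align}
\end{prop}
\begin{proof}
See Appendix B.
\end{proof}

The first term on the right is the progress made by the gradient step. Under Assumptions 1 and 2, Lemma \ref{lem} bounds it as follows:
\begin{align}\label{grad}
\|\tilde v^k\|^2-\|q^k\|^2=\frac2c(e^k)^\T\tilde v^k-\frac1{c^2}\|e^k\|^2\geq\frac{2c-KL}{c^2}\,(e^k)^\T\tilde v^k.
\end{align}

\begin{thm}\label{thm1}
Let Assumptions 1 and 2 hold, and let $c>KL/2$ and $\rho>0$. Then $u^k$ converges to a primal/dual optimal point.
\end{thm}
\begin{proof}
By \eqref{identity}, \eqref{grad} and Lemma \ref{lem},
\begin{align}\label{descent}
E_k-E_{k+1}\geq\frac{2c-KL}{cKL}\|e^k\|^2+c\|d^k\|^2+\rho\|r^k\|^2.
\end{align}
So $E_k$ is nonincreasing, $u^k$ is bounded, and summing over $k$ shows that $e^k,d^k,r^k\to0$. It follows that $\alpha^k\to\alpha^*$, by \eqref{key}, and that $v^{k+1}-v^k=d^k-e^k/c\to0$. The latter gives $Bx^k-w^k=r^k-B(x^{k+1}-x^k)\to0$.

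Let $\bar u$ be a cluster point of $u^k$. These limits show that $\nabla h(\bar v)=\nabla h(v^*)$, $\bar\alpha=\alpha^*$ and $B\bar x=\bar w$, so $\bar u$ solves \eqref{kkt}. We finish with the usual Fej\'er argument. As $u^*$ was an arbitrary solution, \eqref{descent} also holds with $\bar u$ in its place. Hence $\|u^k-\bar u\|_\Lambda$ is nonincreasing. It tends to zero along a subsequence, so it tends to zero.
\end{proof}

\subsection{Linear Rate of Convergence}

Under strong convexity, the first term on the right of \eqref{identity} controls the primal error. By \eqref{key}, the second term controls the dual error. This yields the rate.

\begin{thm}\label{thm2}
Let Assumptions 2 and 3 hold, and let $c>KL/2$ and $\rho>0$. Define the positive constants
\begin{align*}
s=\frac{\tau(2c-KL)}{c^2},\qquad\delta_0=\min\left\{\frac c{c+\rho}\cdot\frac s{1+s},\ \frac\rho{2c}\right\}.
\end{align*}
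Then, for every $k\geq0$,
\begin{align}\label{rate}
\|u^{k+1}-u^*\|_\Lambda^2\leq\frac1{1+\delta_0}\|u^k-u^*\|_\Lambda^2.
\end{align}
\end{thm}
\begin{proof}
See Appendix C.
\end{proof}

\begin{cor}\label{cor}
Statements (CL1) and (CL2) hold. Moreover, $\delta_0>\delta$ for all parameters allowed in (CL2).
\end{cor}
\begin{proof}
See Appendix D.
\end{proof}

\begin{rem}
The quantity $E_k$ and the residual $r^k$ already appear in the descent inequalities of \cite[Proposition 3.1]{li} and \cite[Lemma 3.3]{zhang}. Given the smoothness constant $KL$, the statement of Theorem \ref{thm1} also follows from \cite[Theorem 3.1]{zhang}. The difference lies in how the remaining terms are grouped. The first two terms on the right of \eqref{identity} add up to $2(e^k)^\T\tilde v^{k+1}+c\|v^{k+1}-v^k\|^2$. Estimating this inner product on its own leaves only the increment. Completing the square instead produces $d^k$, and with it the dual error.
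\end{rem}

\begin{rem}\label{rem:general}
If no explicit constant is wanted, Assumption 3 in Theorem \ref{thm2} can be weakened to Assumption 1 together with $\tau$-strong convexity of the $f_i$ alone, and isolated nodes are then allowed. In this case $(e^k)^\T\tilde v^k\geq\tau\|\tilde x^k\|^2$. By \eqref{identity}--\eqref{descent}, $E_k-E_{k+1}$ is therefore at least a fixed positive multiple of $\|(\tilde x^k,e^k,d^k,r^k)\|^2$. On the other hand, $\tilde u^{k+1}$ is a fixed linear function of this vector, by \eqref{key} and the relations $\tilde v^{k+1}=\tilde v^k+d^k-e^k/c$ and $\tilde w^k=B\tilde x^{k+1}-r^k$. So \eqref{rate} holds with some positive constant in place of $\delta_0$.
\end{rem}

\section{A Numerical Example}

The following example shows that isolated nodes have to be excluded in (CL2). Take $p=1$ and three nodes, where nodes 1 and 2 are linked and node 3 is isolated. Let
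\begin{align*}
f_1(a)=f_2(a)=\tfrac12a^2,\qquad f_3(a)=\tfrac12(a-1)^2,\qquad g_{12}(a,b)=g_{21}(a,b)=\tfrac12(a^2+b^2).
\end{align*}
Then $L=\tau=K=1$ and $M^2=\Gamma^2=2$. The optimal point has $x_3^*=y_3^*=1$, and all its other entries are zero. From $u^0=0$, the first iteration gives $x_3^1=1/(c+\rho)$ and $y_3^1=\rho/(c+\rho)^2$. Therefore
\begin{align*}
E_0=2c+\rho,\qquad E_1\geq c(1-2x_3^1)+(c+\rho)(1-2y_3^1)=E_0-2.
\end{align*}
Choose $c=10^4$, $\rho=24$ and $\mu=2$, which satisfy the parameter conditions of (CL2). Then $E_0/E_1<1+10^{-4}$.

However, the first entry in \eqref{delta} equals $0.99995/5288>1.8\times10^{-4}$. At $\beta=\frac12$, the left side of \eqref{beta} exceeds $1.4\times10^{-4}$ and the right side exceeds $1.9\times10^{-4}$. One side decreases in $\beta$ and the other increases, so $\theta>1.4\times10^{-4}$. Thus $\delta>1.4\times10^{-4}$, and the inequality $E_0\geq(1+\delta)E_1$ fails. By Remark \ref{rem:general}, the convergence is nevertheless linear.

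\section{Conclusions}

We have given a short proof of the two convergence theorems of Cao and Liu for the DLADMM. Each iteration is viewed as a gradient step followed by a correction. The Lyapunov function decreases by the progress of the gradient step plus two squares, one of which is that of the correction. Because the correction contains the dual error, the linear rate needs no separate error bound. The proof covers every $\rho>0$ and every $c>KL/2$, and it improves the original rate constant.

\section*{Appendix A\\Proof of Lemma \ref{lem}}

The function $h$ is the sum of the local costs, each evaluated at a subvector of $v$. Every block $x_i$ or $z_{ij}$ enters exactly one local cost, and $y_i$ enters $|\Omega_i|$ of them. Under Assumption 3, every block thus enters at least once, and summing the local inequalities gives the second claim.

The first claim is the Baillon--Haddad inequality, for which we follow the standard argument \cite[Theorem 2.1.5]{nesterov}. Write $D_\phi(a,a')=\phi(a)-\phi(a')-\nabla\phi(a')^\T(a-a')$. A local cost satisfies $0\leq D_\phi(a,a')\leq\frac L2\|a-a'\|^2$, by convexity and by integrating $\nabla\phi$ along the segment from $a'$ to $a$. Every block enters at most $K$ local costs, so summation gives $0\leq D_h(v,v')\leq\frac{KL}2\|v-v'\|^2$ for all $v,v'$. With $a=v-e/(KL)$, we obtain
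\begin{align*}
0\leq D_h(a,v')=D_h(v,v')+e^\T(a-v)+D_h(a,v)\leq D_h(v,v')-\frac{\|e\|^2}{2KL}.
\end{align*}
Add the same inequality with $v$ and $v'$ exchanged, and use $D_h(v,v')+D_h(v',v)=e^\T(v-v')$. \hfill$\square$

\section*{Appendix B\\Proof of Proposition \ref{prop}}

Let $b=B\tilde x^{k+1}$. The definitions of $d^k$ and $r^k$, the update \eqref{aup} and $Bx^*=w^*$ give
\begin{align*}
q^k=\tilde v^{k+1}-d^k,\qquad\tilde w^k=b-r^k,\qquad\tilde\alpha^k+\rho b=\tilde\alpha^{k+1}+\rho\tilde w^{k+1}.
\end{align*}
Take squared norms in these three equations, using \eqref{key} for the cross term of the first:
\begin{align*}
c\|q^k\|^2&=c\|\tilde v^{k+1}\|^2+c\|d^k\|^2+2b^\T\tilde\alpha^k+2\rho\,b^\T r^k-2(\tilde w^{k+1})^\T\tilde\alpha^{k+1},\\
\rho\|\tilde w^k\|^2&=\rho\|r^k\|^2+\rho\|b\|^2-2\rho\,b^\T r^k,\\
\tfrac1\rho\|\tilde\alpha^k\|^2&=\tfrac1\rho\|\tilde\alpha^{k+1}\|^2+\rho\|\tilde w^{k+1}\|^2-\rho\|b\|^2-2b^\T\tilde\alpha^k+2(\tilde w^{k+1})^\T\tilde\alpha^{k+1}.
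\end{align*}
The left sides add up to $E_k-c(\|\tilde v^k\|^2-\|q^k\|^2)$. The right sides add up to $E_{k+1}+c\|d^k\|^2+\rho\|r^k\|^2$. \hfill$\square$

\section*{Appendix C\\Proof of Theorem \ref{thm2}}

Note that $s\leq1$, because $\tau\leq KL$ and $KL(2c-KL)\leq c^2$. By \eqref{grad} and Lemma \ref{lem}, $\|q^k\|^2\leq(1-s)\|\tilde v^k\|^2$. So \eqref{identity} gives
\begin{align*}
E_k-E_{k+1}\geq cs\|\tilde v^k\|^2+c\|d^k\|^2.
\end{align*}
Since $\tilde v^{k+1}=q^k+d^k$, the Cauchy--Schwarz inequality yields
\begin{align*}
\|\tilde v^{k+1}\|^2\leq\left(\sqrt{1-s}\,\|\tilde v^k\|+\|d^k\|\right)^2\leq\left(\frac{1-s}s+2\right)\left(s\|\tilde v^k\|^2+\frac12\|d^k\|^2\right),
\end{align*}
where the first factor on the right equals $(1+s)/s$. This, \eqref{key} and the definition of $\delta_0$ give
\begin{align*}
\delta_0E_{k+1}&\leq\delta_0(c+\rho)\|\tilde v^{k+1}\|^2+\frac{\delta_0}\rho\|\tilde\alpha^{k+1}\|^2\\
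&\leq c\left(s\|\tilde v^k\|^2+\frac12\|d^k\|^2\right)+\frac c2\|d^k\|^2\ \leq\ E_k-E_{k+1},
\end{align*}
which is \eqref{rate}. \hfill$\square$

\section*{Appendix D\\Proof of Corollary \ref{cor}}

Since $M\geq KL$, Theorem \ref{thm1} contains (CL1). In the setting of (CL2), $M\geq KL\geq\tau$ gives $M^2\geq\tau KL$. Hence $c>\rho+KL/2$, so Theorem \ref{thm2} applies and $t=\rho/c$ lies in $(0,1)$. As $\delta\leq\theta$, it suffices to show that $\theta<\delta_0$.

We have $\frac\mu{\mu-1}>1$ and $\beta>M^2/c\geq\tau KL/c$, and the latter gives $2\tau-\beta<cs$. The left and right sides of \eqref{beta} therefore yield, respectively,
\begin{align*}
\theta<\frac{2\tau-\beta}{c+7\rho}<\frac s{1+7t},\qquad\theta<\frac{c/2}{3c^2/\rho}=\frac t6.
\end{align*}
The second bound shows that $\theta<\rho/(2c)$. The two bounds together show that
\begin{align*}
\theta\,\frac{1+s}s<\frac1{1+7t}+\frac t6<\frac1{1+7t}+\frac{6t}{(1+t)(1+7t)}=\frac1{1+t}=\frac c{c+\rho},
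\end{align*}
where we used $(1+t)(1+7t)<16<36$. Thus $\theta$ is smaller than both entries of the minimum defining $\delta_0$. \hfill$\square$

\end{document}
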